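# Read Validation without Disjoint-Access Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

A transactional memory (TM) with invisible reads must check that each value a transaction reads is consistent with those it read before. Kuznetsov and Ravi showed that $m$ reads can therefore take $\Omega(m^2)$ steps in an opaque, disjoint-access parallel TM. We ask what this validation costs without disjoint-access parallelism, if a transaction may abort only because of a conflict with a transaction that is still running.

The answer depends on the number $N$ of data items. For opaque TMs of this kind with $N^{O(1)}$ base objects of $O(k\log N)$ bits, where $1\le k\le N$, the optimal worst-case cost of $m$ reads is $m\cdot\min\{m,\sqrt{N/k}\}$, up to a factor $O(\log N)$. It is $\Theta(m^2)$ when $km^2\le N^{1-\varepsilon}$. In particular, linear space suffices to read the entire memory wait-free in $O(N^{3/2})$ steps. Writers then commit under a global lock and, while holding it, take amortized constant time per item.

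The lower bound uses two processes and no real-time order. Under the same space restrictions, it also holds for disjoint-access parallel TMs with minimal progress. For $km^2\le N^{1-\varepsilon}$, this extends the quadratic bound from opacity to virtual world consistency.

## 1 Introduction

A transactional memory lets processes group reads and writes of shared *data items* into transactions, each of which either commits atomically or aborts without effect. The usual correctness criterion, *opacity* [5], requires even a transaction that will abort to see a consistent state. Many TMs also keep reads *invisible*: a reader leaves no trace in shared memory. Writers then cannot warn a reader that its values are out of date, so the reader has to *validate* them itself.

The simplest method is to re-examine all earlier reads at each new one, which takes $\Theta(m^2)$ steps for $m$ reads. Kuznetsov and Ravi [10], strengthening a result of Guerraoui and Kapałka [6], proved this cost necessary for opaque TMs that are weakly *disjoint-access parallel* (DAP). In such a TM, writers of different items leave their traces in different memory locations, and the reader must visit them all.

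Without DAP, the cost depends on when a transaction may abort. TL2 [4] uses a global clock to read in constant time, but it aborts a transaction that reads an item written since the transaction began, even if the writer finished long ago. DSTM [7] and NOrec [3] give a stronger guarantee, which we call *live progressiveness*: an abort requires a conflict between two transactions that are both still running. NOrec is not DAP, yet its worst case is still quadratic.

Is that cost inherent? Once DAP is dropped, writers may maintain logs, filters or any other index on behalf of readers, and the argument of [10] no longer applies. The question becomes one of time against space, because a single memory location of unbounded size could hold the whole state. Suppose, then, that there are $N$ data items and polynomially many *base objects* of $O(k\log N)$ bits each, where $1\le k\le N$.

Our first result (Section 4) is that every such live-progressive opaque TM with invisible reads, under a weak liveness assumption, has a read-only transaction whose $m$ reads take
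$$\Omega\Big(\frac{m\cdot\min\{m,\sqrt{N/k}\}}{\log N}\Big)$$
steps. If $km^2\le N^{1-\varepsilon}$, the bound is $\Omega(m^2)$. Writers may take any number of steps, and each of them accesses only two items.

The proof needs much less than opacity, since it does not use real-time order. It also covers weak DAP TMs that satisfy the same space restrictions and the progress and invisibility assumptions of [10]. For large $N$, their quadratic cost thus persists under criteria such as *virtual world consistency* [8].

Our second result (Section 5) is that the square root is correct. We construct opaque, live-progressive TMs, without DAP, whose reads are invisible and wait-free and take $O(m\cdot\min\{m,\sqrt{N/k}\})$ steps in every execution. Updating transactions commit under a global lock. For $k=1$, the construction uses $O(N)$ base objects and adds amortized constant work per written item. A scan of all $N$ items thus takes $O(N^{3/2})$ steps, against $\Omega(N^2)$ under opacity and DAP.

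Informally, for $k=1$ the square root arises as follows. To make the validation of $b$ earlier reads cost about $b$ steps, an adversary has to overwrite about $b$ items that the reader *might* have read. Each item can serve this purpose only once. After about $N/b$ validations, the adversary must let the reader make $b$ new reads. The cost per read is therefore about $\min\{b,N/b\}$.

## 2 Model

We use the model of [10], with an explicit measure of space. Logarithms are binary.

**TM interface.** There are $N$ data items, called *t-objects*. They hold natural numbers and are initially $0$. A transaction invokes the *t-operations* $\mathit{read}(X)$, $\mathit{write}(X,v)$ and $\mathit{tryC}$, any of which may abort it. It is *t-complete* once it has committed or aborted, and *t-incomplete* until then.

The *read set* and *write set* of a transaction consist of the t-objects on which it has so far invoked reads and writes. Their union is its *data set*. These sets are not declared in advance. A transaction is *read-only* if its write set is empty. Two transactions *conflict* if the write set of one meets the data set of the other.

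**Implementations.** At least two asynchronous deterministic processes apply read-modify-write primitives to shared *base objects*. We count each application as one *step*. Local memory and local computation are free. A primitive is *trivial* if it never changes the state of a base object. Two steps *contend* if they access the same base object and at least one applies a nontrivial primitive.

**Executions and histories.** A *configuration* gives the states of all processes and base objects. The *history* of an execution is its sequence of invocations and responses of t-operations. A *completion* of a history aborts every t-incomplete transaction, except that those with a pending $\mathit{tryC}$ may be committed instead.

A history is *t-sequential* if its transactions do not overlap. Such a history is *legal* if each successful t-read returns the transaction's own latest write to that t-object or, if there is none, the latest committed or initial value.

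**Space.** Call an execution *short* if only processes $p_1$ and $p_2$ take steps, at most $N^2$ transactions participate, and no value above $N$ is written to a t-object.

**Definition 1.** Let $S\ge2$ and $w\ge1$. A TM is *$(S,w)$-bounded* if, over all its short executions together, it accesses at most $S$ base objects and each of them takes at most $2^w$ states.

Restricting attention to short executions lets the definition cover TMs with unbounded version counters.

## 3 TM classes

**TM-correctness.** A TM is *opaque* if every finite history has a completion whose transactions can be arranged in a legal t-sequential history that preserves the order of non-overlapping transactions. For the lower bound we assume less.

**Definition 2.** A TM provides *consistent views* if every finite history has a completion in which:

- **(C1)** the committed transactions can be arranged in a legal t-sequential history;
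- **(C2)** for every aborted transaction $T$, some sequence of distinct committed transactions, followed by $T$, is a legal t-sequential history.

Real-time order plays no role here, and different aborted transactions may be explained by different sequences. Both opacity and virtual world consistency [8] imply consistent views.

**TM-liveness.** A TM provides *interval-contention free (ICF) liveness* if a t-operation returns whenever it is invoked with no other t-operation pending and then runs alone.

**TM-progress.** A TM provides *sequential progress* if, whenever a transaction starts with all others t-complete and runs alone, its t-operations return and do not abort.

A TM is *live-progressive* if a transaction $T$ aborts only when, in some prefix of the execution, $T$ conflicts with another transaction and both are t-incomplete. This condition goes back to [5]. Brown and Ravi [2] state it in this form and note that it separates NOrec from TL2.

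**Invisible reads.** A TM has *invisible reads* if, in every execution, read-only transactions apply only trivial primitives. It has *weak invisible reads* if the t-reads of a transaction that overlaps no other transaction apply only trivial primitives.

**Disjoint-access parallelism.** In a *weak DAP* TM [1], two transactions can be poised to take contending steps only if their data sets intersect or are linked by a chain of intersecting data sets of transactions concurrent with one of them. We use only the following special case of [10, Lemma 1].

**Lemma 1** ([1, 10])**.** *Let $\alpha\cdot\rho_1\cdot\rho_2$ be an execution of a weak DAP TM in which all transactions of $\alpha$ are t-complete after $\alpha$. Suppose that each $\rho_i$ consists of events of one new transaction $T_i$, and that $T_1$ and $T_2$ have disjoint data sets. Then no step of $\rho_1$ contends with a step of $\rho_2$.*

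**Two classes.** We consider the following classes of TMs.

- $\mathcal L$: consistent views, live progressiveness, ICF liveness and invisible reads.
- $\mathcal D$: consistent views, sequential progress, weak DAP and weak invisible reads.

Neither class limits the number of versions stored for a t-object.

## 4 Time and space complexity of validation

In this section, we prove that a reader in either class can be made to solve a long sequence of set-disjointness problems, each of which remains hard given the earlier ones.

An *increment* of a set of t-objects is a transaction that reads each of them, writes back the value plus one, and invokes $\mathit{tryC}$. A *schedule* is a finite sequence of actions of two kinds, each running without interruption:

- $p_2$ performs an entire increment;
- $p_1$ performs a t-read of a new t-object, within a single transaction $T_\phi$.

A schedule is *clean* if no increment accesses a t-object that $T_\phi$ has already read. We first show that $T_\phi$ must stay invisible and return up-to-date values in a clean schedule, even if older versions are available.

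**Lemma 2.** *Let $M\in\mathcal L\cup\mathcal D$. In a clean schedule, all actions terminate, no transaction aborts, and $T_\phi$ applies only trivial primitives. Every t-read of a t-object $X$, by any transaction, returns the number of increments of $X$ committed before it.*

*Proof.* Suppose that $M\in\mathcal L$. While an increment is t-incomplete, its data set is disjoint from that of $T_\phi$. The first assertion thus follows from ICF liveness, live progressiveness and invisible reads.

Suppose that $M\in\mathcal D$. Consider the *sorted* execution $\alpha\cdot\tau$, where $\alpha$ runs all the increments and $\tau$ then runs all the t-reads of $T_\phi$. It is t-sequential, so it satisfies the first assertion. We show by induction that the original schedule gives each transaction the same events as the sorted execution and reaches the same configuration.

Appending a t-read preserves this property. If we append an increment, the new sorted execution has the form $\alpha\cdot\rho\cdot\tau'$. By cleanness and Lemma 1, $\rho$ and $\tau'$ do not contend. Hence $\alpha\cdot\tau'\cdot\rho$ is an execution that reaches the same configuration, and $\tau'=\tau$ by determinism. This completes the induction.

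It remains to determine the values. In a legal t-sequential history, $z$ committed transactions that each add one to $X$, and are its only writers, read the values $0,\dots,z-1$. Applying (C1) after each increment shows that the $z$-th increment of $X$ reads $z-1$.

Now suppose that $T_\phi$ reads $v$ from $X$ after $z$ increments of $X$. By cleanness there are no later ones. Extend the execution (the sorted one, if $M\in\mathcal D$) by letting $T_\phi$ write $v+1$ to $X$ and invoke $\mathit{tryC}$. In either class, $T_\phi$ must commit. By (C1), the $z+1$ writers of $X$ read $0,\dots,z$. The increments account for $0,\dots,z-1$, so $v=z$. ∎

**A random schedule.** Fix positive integers $b,h,\ell,B$ with
$$\ell(b+h)\le N/2\qquad\text{and}\qquad 4bhB\le N. \tag{1}$$
The schedule has $\ell$ *phases*. At the start of a phase, take the lowest-numbered t-objects that $T_\phi$ has not read and form $h$ *targets* $Y_1,\dots,Y_h$ and $b$ *groups* of $2hB$ t-objects, all disjoint. By (1), there are enough t-objects.

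First, $T_\phi$ reads $R=(r_1,\dots,r_b)$, where each $r_j$ is chosen independently and uniformly from group $j$. Then come $h$ *rounds*. Round $i$ proceeds as follows.

1. Let $C_j$ be the set of members of group $j$ not yet incremented in this phase. For each $j$, independently choose a uniform $B$-element subset of $C_j\setminus\{r_j\}$. Let $W$ be the union of these subsets.
2. For each $X\in W$, in increasing order, $p_2$ increments $\{X,Y_i\}$. We call these transactions the *burst* of $W$.
3. $T_\phi$ reads $Y_i$.

In round $i$, every $C_j$ has size $u=(2h-i+1)B\ge2B$. The schedule is always clean. Its execution is short, since it has $1+\ell hbB\le N^2$ transactions and no value exceeds $\ell+bB\le N$.

**Lemma 3.** *Let $M\in\mathcal L\cup\mathcal D$ be $(S,w)$-bounded, let $\kappa=\lceil w/\log S\rceil$, and suppose that $B\ge4\kappa$. Each t-read of a target by $T_\phi$ accesses, with probability at least $1/2$, more than*
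$$\frac{b\log(B/\kappa)}{4\log S}$$
*distinct base objects.*

*Proof.* Fix a round, with target $Y$. Condition on all earlier phases and on the earlier bursts of the current phase, but not on $R$. This fixes $C_1,\dots,C_b$.

Let $\mathcal R=C_1\times\dots\times C_b$, and let $\mathcal W$ be the family of sets formed from $B$ elements of each $C_j$. Every $R\in\mathcal R$ gives the earlier bursts the same probability. Hence $(R,W)$ is uniform over the disjoint pairs in $\mathcal R\times\mathcal W$. These make up a fraction $(1-B/u)^b\ge2^{-b}$ of all pairs.

By Lemma 2, $T_\phi$ has changed no base object. The states of $p_2$ and of the base objects before the burst are therefore independent of $R$, and after the burst they depend only on $W$. The state of $p_1$ before it reads $Y$ depends only on $R$.

Let $t$ be the integer part of the bound in the lemma, and fix a set $F$ of at most $t$ of the $S$ base objects. Partition $\mathcal W$ into nonempty classes $\mathcal W_\sigma$ according to the joint state $\sigma$ of $F$ after the burst. There are at most $2^{wt}\le S^{\kappa t}$ classes. Let $\mathcal R_\sigma$ be the set of those $R$ for which some $W\in\mathcal W_\sigma$, disjoint from $R$, makes the t-read of $Y$ access only objects in $F$.

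**Claim 4.** *Every $R\in\mathcal R_\sigma$ is disjoint from every $W'\in\mathcal W_\sigma$.*

*Proof.* Let $W$ witness that $R\in\mathcal R_\sigma$. Run the schedule for $R$ up to the current round, then the burst of $W'$, and then the t-read of $Y$. The burst has the same events as in a clean schedule whose tuple avoids $W'$, so its increments commit and read the values given by Lemma 2.

The t-read finds $F$ in state $\sigma$. It therefore takes the same steps, and returns the same value, as after the burst of $W$. Since $|W|=|W'|$, this value is the total number of increments of $Y$.

Suppose that some $X$ belongs to both $R$ and $W'$, and let $v$ be the value that $T_\phi$ read from $X$. The increment $U$ of $\{X,Y\}$ in the burst writes $v+1$ to $X$. By (C2), some sequence of increments followed by $T_\phi$ is legal. To explain the value read from $Y$, it must include every increment of $Y$, and in particular $U$. Values never decrease along a legal sequence of increments, so $T_\phi$ cannot then read $v$ from $X$. This is a contradiction. ∎

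Let $x_\sigma=|\mathcal R_\sigma|/|\mathcal R|$ and $y_\sigma=|\mathcal W_\sigma|/|\mathcal W|$. Let $a_j$ be the fraction of $C_j$ that occurs in tuples of $\mathcal R_\sigma$. By Claim 4, the sets in $\mathcal W_\sigma$ avoid all these elements. Thus
$$x_\sigma\le\prod_j a_j,\qquad y_\sigma\le\prod_j(1-a_j)^B\le\prod_j e^{-Ba_j}.$$
Since $ae^{-\lambda a}\le1/(e\lambda)$ for $\lambda>0$, we get $x_\sigma y_\sigma^{1/\kappa}\le(\kappa/(eB))^b$. The probability that the t-read accesses only objects in $F$ is therefore at most
$$2^b\sum_\sigma x_\sigma y_\sigma\le\Big(\frac{\kappa}{B}\Big)^b\sum_\sigma y_\sigma^{1-1/\kappa}\le\Big(\frac{\kappa}{B}\Big)^bS^t.$$
The last inequality follows by concavity, because there are at most $S^{\kappa t}$ numbers $y_\sigma$ and they sum to $1$.

Every set of at most $t$ base objects is covered by one of the $S^t$ sequences of length $t$. By the union bound, the t-read accesses at most $t$ distinct base objects with probability at most
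$$S^{2t}(\kappa/B)^b\le(\kappa/B)^{b/2}\le1/2. \qquad ∎$$

**Theorem 5.** *Let $M\in\mathcal L\cup\mathcal D$ be $(S,w)$-bounded, and let $\kappa=\lceil w/\log S\rceil$.*

1. *For all integers $m\le N$ and $1\le b\le\frac14\min\{m,\sqrt{N/\kappa}\}$, there is an execution in which a read-only transaction reads $m$ t-objects and takes at least*
$$\frac{mb}{64\log S}\,\log\frac{N}{8\kappa b^2}$$
*steps.*
2. *For every integer $2\le m\le N/(16\kappa)$, there is an execution in which the $m$-th t-read of a read-only transaction accesses at least*
$$\frac{m-1}{4\log S}\,\log\frac{N}{8\kappa m}$$
*distinct base objects.*

*Both executions involve two processes, contain no aborts and no overlapping t-operations, and use only updating transactions that access two t-objects.*

*Proof.* (1) Take $h=b$, $\ell=\lfloor m/(4b)\rfloor$ and $B=\lfloor N/(4b^2)\rfloor$. The conditions in (1) hold, $B\ge4\kappa$, and $B\ge N/(8b^2)$. Transaction $T_\phi$ reads $\ell b\ge m/8$ targets. By Lemma 3 and linearity of expectation, its expected number of steps is at least
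$$\frac m8\cdot\frac12\cdot\frac{b\log(B/\kappa)}{4\log S}.$$
Some schedule attains the expectation. Append t-reads to it until $T_\phi$ has read $m$ t-objects.

(2) Apply Lemma 3 with $\ell=h=1$, $b=m-1$ and $B=\lfloor N/(4b)\rfloor$. Here $B\ge4\kappa$ and $B\ge N/(8m)$. ∎

The distribution of schedules does not depend on the behavior of $M$. By fixing coins and averaging, part (1) therefore also bounds the expected cost of a randomized TM that satisfies the hypotheses for every outcome of its coins.

**Corollary 6.** *Let $1\le k\le N$, and let $M\in\mathcal L\cup\mathcal D$ be $(N^{O(1)},O(k\log N))$-bounded. For every $m\le N$, some read-only transaction with $m$ t-reads takes $\Omega(m\cdot\min\{m,\sqrt{N/k}\}/\log N)$ steps. If $km^2\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, some such transaction takes $\Omega(m^2)$ steps.*

*Proof.* We may assume that $S\ge N$, so that $\kappa=O(k)$. Let $\mu=\min\{m,\sqrt{N/\kappa}\}$. If $\mu\ge4$, apply Theorem 5(1) with $b=\lfloor\mu/4\rfloor$. The factor $\log(N/(8\kappa b^2))$ is at least $1$. When $km^2\le N^{1-\varepsilon}$, it is $\Omega(\log N)$, and $b=\Omega(m)$.

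If $\mu<4$, a bound of $m$ suffices. Every t-read of $T_\phi$ in a clean schedule takes a step, since by Lemma 2 an extra increment just before it would change its response. ∎

## 5 Subquadratic validation in live-progressive TMs

In this section, we match Corollary 6 for the class $\mathcal L$ up to its logarithmic factor. We first give a TM that uses linear space, and then a variant that exploits wider base objects.

### 5.1 A TM with a shared index

**Shared objects.** Each committed write creates a *version* of a t-object. Versions, including the initial ones, carry distinct *stamps* that increase in order of installation. A register $\mathit{Cur}[X]$ holds the value and stamp of the latest version of $X$, a *slot* number used by the index, and a *dead* bit. A version is *marked* when this bit is set.

There is one global lock, implemented by a compare-and-swap bit. Only its holder modifies the other base objects. Algorithm 1 reaches the index through the procedures `validate`, `retire` and `admit`. A version is *retired* once the call of `retire` that follows its marking has returned.

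**Algorithm 1.** Code for a transaction $T$. The local set $P$ is initially empty.

```
read(X):
    if T has already read or written X: return the buffered value
    x := Cur[X]                                    // the load
    if x.dead or validate() fails: abort
    add X to P, remembering x
    return x.value

write(X, v):
    buffer v; return ok

tryC():
    if the write set is empty: commit
    acquire the lock
    if Cur[X].stamp has changed for some X in P:
        release the lock; abort
    for each X in the write set:
        Cur[X].dead := true; retire(X)
    // the switch point
    for each X in the write set:
        q := admit(X)
        Cur[X] := (buffered value, next stamp, q, false)
    release the lock; commit
```

We identify each member of $P$ with the version that $T$ loaded. The index must guarantee two properties.

- **(V1)** If `validate` fails, some version in $P$ has been marked.
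- **(V2)** If `validate` succeeds, no version in $P$ was retired before the call began.

**Maintaining the index.** Let $c=\lceil\sqrt N\rceil$. The installed, unretired versions are divided among a list of $2c$ *blocks*, each with at most $c$ members. Initially all versions lie in the first $c$ blocks. Each block occupies one of $2c$ *slots*.

New versions join the last block. When it is full, we split the list into $c$ adjacent pairs. Since $N\le c^2$, some pair has at most $c$ members in total. We merge the later block of this pair into the earlier one and reuse its slot for a new last block.

Slot $q$ has a counter $\mathit{Cnt}[q]$, initially $0$ and never reset, and a circular log of $c+1$ registers. The log records the versions that leave the slot, whether they are retired or moved. The order, sizes and doubly linked member lists of the blocks occupy $O(N)$ further registers, which only the lock holder accesses.

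**Validation.** After every $c$ loads, a transaction performs a *checkpoint*, at which it locates all its versions. Until the next checkpoint, it follows these versions through the logs and checks only the more recent ones directly.

**Algorithm 2.** The index. The variables `Old` (initially empty), `home` and `pos` are local to the transaction. A failed `check` makes `validate` fail at once. Otherwise `validate` succeeds.

```
append(q, X):
    i := Cnt[q]; Log[q][i mod (c+1)] := X; Cnt[q] := i+1

retire(X):
    append(Cur[X].slot, X); delete X from its block

admit(X):
    if the last block has c members:
        find a block G and its successor G' with |G| + |G'| <= c
        for each Z in G':
            Cur[Z].slot := slot(G); append(slot(G'), Z); move Z to G
        remove G' and start an empty last block in its slot
    add X to the last block; return the slot of that block

check(X):
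    x := Cur[X]
    if x.dead or x.stamp is not the remembered stamp: fail
    home[X] := x.slot

validate():
    if |P| is a positive multiple of c:            // checkpoint
        for each slot q: pos[q] := Cnt[q]
        Old := P
        for each X in P: check(X)
    else:
        for each X in P \ Old: check(X)
        if Old is nonempty: for each slot q: poll(q)

poll(q):
    a := pos[q]; e := Cnt[q]; pos[q] := e
    D := { X in Old : home[X] = q }
    if D is empty: return
    if e - a <= c:
        I := { Log[q][i mod (c+1)] : a <= i < e }
        f := Cnt[q]
        if f - a <= c: D := D ∩ I
    for each X in D: check(X)
```

### 5.2 Proof of correctness

**Lemma 7.** *Suppose that the three index procedures are wait-free, and that `validate` only reads shared memory and satisfies (V1) and (V2). Then Algorithm 1 is opaque, belongs to $\mathcal L$, and has wait-free t-reads.*

*Proof.* Invisibility and wait-freedom of t-reads are immediate. ICF liveness holds because the lock is free whenever no t-operation is pending.

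*(Progress.)* A transaction $T$ aborts only if a version that it loaded, of some t-object $X$, was marked by another transaction $U$. If the marking followed the load, both transactions were t-incomplete at the marking. Otherwise both were t-incomplete at the load, since $U$ had not yet installed its version of $X$. In either case, they conflicted on $X$ at that moment.

*(Opacity.)* Complete a finite history by committing the t-incomplete transactions that have passed their switch point and aborting the remaining t-incomplete ones. Call a version *current* from the switch point of its writer, or from the start if it is initial, until the switch point of the next writer of the same t-object.

Place a transaction that reaches its switch point at that point. It found all its versions in place while holding the lock, so they are current just before that point.

Place any other transaction at the load of its last successful unbuffered t-read, or at its first event if it has no such t-read. The version obtained by this load is installed and unmarked, and hence current. The versions loaded earlier are installed and, by (V2), not yet retired, so they are current as well.

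Buffered t-reads return the transaction's own latest write or repeat an earlier value. The resulting order is therefore legal. Each transaction is placed within its own interval, so the order of non-overlapping transactions is preserved. ∎

We say that a version *departs* from slot $q$ when the corresponding `append` increases $\mathit{Cnt}[q]$. The *index* of the departure is the previous value of the counter. The lock holder always updates $\mathit{Cur}[X]$ before recording a departure. Hence, if `check(X)` succeeds and sees slot $q$, the version has yet to depart from $q$.

**Lemma 8.** *Algorithm 2 satisfies (V1) and (V2).*

*Proof.* A check fails only if its version has been marked, which gives (V1).

For (V2), we maintain the following invariant between polls. For each $X\in\mathit{Old}$ with $\mathit{home}[X]=q$, the first departure of its version from $q$ after the latest `check(X)`, if there is one, has index at least $\mathit{pos}[q]$.

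A successful check establishes the invariant for $X$, because $\mathit{pos}[q]$ is an earlier value of $\mathit{Cnt}[q]$. Now suppose that `poll(q)` advances $\mathit{pos}[q]$ from $a$ to $e$ without checking $X$. Then $f\le a+c$ and $X\notin I$. Entry $i$ is overwritten only after the counter reaches $i+c+1$, so the entries $a,\dots,e-1$ were read intact. The departure of $X$ is not among them, and the invariant is preserved.

By the same reasoning, if the departure precedes the start of `poll(q)`, its index lies in $[a,e)$ and the poll checks $X$ or fails earlier.

Suppose that a version in $P$ was retired before a call of `validate`. The call either checks it directly or polls its home slot, from which it has departed. In both cases the call fails. ∎

**Lemma 9.** *In every execution, a transaction that reads $m$ t-objects takes $O(m\cdot\min\{m,c\})$ steps in its t-reads.*

*Proof.* The calls of `validate` before the first checkpoint cost $O(\min\{m,c\}^2)$. Divide the remaining calls into *epochs*, each consisting of a checkpoint and at most $c-1$ further calls. There are at most $m/c$ epochs, so it suffices to show that each costs $O(c^2)$.

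The checkpoint costs $O(c+N)=O(c^2)$. Every other call makes fewer than $c$ direct checks and at most $2c$ polls. It remains to bound the cost of the *active* polls, meaning those in which $D$ is initially nonempty.

Call a block *old* if it exists when the epoch starts, and call a version *old* if it was installed by then. Let $G_q$ be the old block of slot $q$. A block that is being merged into its predecessor is considered to exist until the merge ends, at which moment its slot passes to the new last block. The surviving old blocks always form a nonempty prefix of the list. Call the last of them the *frontier*. We use two facts.

*(i) Old versions lie only in old blocks, and they depart at most $3c^2$ times during the epoch.* Indeed, a version moves only to the preceding block. At most $N$ old versions depart through retirement. Each of the $2c$ old blocks is merged away at most once, which causes at most $c$ departures.

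*(ii) While an old block exists and has not become the frontier, only old versions depart from it.* A new version can enter an old block by admission or from a new successor, and in both cases that block is the frontier. By induction, the only other way is a merge of the frontier into its predecessor. Nothing departs from the predecessor during this merge, and it becomes the frontier when the merge ends. A frontier remains the frontier until it is removed.

Consider an active poll of $q$, and put $f=e$ if the poll does not read $f$. Let $g$ be the number of departures of old versions with index in $[a,e)$. By the invariant of Lemma 8, each initial member of $D$ either accounts for one of these departures or has not yet departed from $G_q$ when $e$ is read. Hence $|D|\le c+g$.

If $f-a\le c$, the poll costs $O(1+e-a)$. Otherwise it costs $O(c+g)$. In both cases its cost is
$$O\big(1+g+\min\{c,f-a\}\big).$$
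The ranges $[a,e)$ of a slot are disjoint, so by (i) the terms $1+g$ sum to $O(c^2)$. To bound the last term, we classify the poll by the status of $G_q$ at the end of the enclosing call of `validate`.

*(Case 1) $G_q$ exists and is not the frontier.* By (ii), all indices in $[a,f)$ belong to departures of old versions. Each index of a slot lies in at most two such ranges, because $f$ is at most the value $e$ of the next poll of that slot. By (i), these polls contribute $O(c^2)$.

*(Case 2) $G_q$ is the frontier.* There is at most one such poll per call, so these polls contribute at most $c^2$.

*(Case 3) $G_q$ has been removed.* Consider the first call at whose end this is so. When the next call starts, every $X\in\mathit{Old}$ with home $q$ has departed from $q$. That call therefore checks all of them, unless it fails. By (i), neither these checks nor later ones in the epoch assign home $q$ to a member of $\mathit{Old}$. Each slot thus has at most two active polls in this case, and together they contribute at most $4c^2$. ∎

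**Theorem 10.** *There is an opaque, $(O(N),O(\log N))$-bounded TM in $\mathcal L$ with the following properties.*

1. *Its t-reads are wait-free, and a read-only transaction that reads $m$ t-objects takes $O(m\cdot\min\{m,\sqrt N\})$ steps in every execution.*
2. *Apart from acquiring the global lock, $\mathit{tryC}$ on a data set of size $s$ takes $O(s)$ steps amortized over the execution, and $O(s+\sqrt N)$ steps in the worst case.*

*Proof.* Correctness and part (1) follow from Lemmas 7–9.

For part (2), `retire` and `admit` take $O(1)$ steps, except that finding and performing a merge takes $O(c)$. The last block starts empty and grows only by admissions. Hence at least $c$ admissions precede the first merge and separate any two merges.

The TM uses $O(N+c^2)=O(N)$ base objects in every execution. Each holds a constant number of values, names and counters. Every counter is at most linear in $N$ plus the number of t-writes, so $O(\log N)$ bits suffice in short executions. ∎

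### 5.3 Wider base objects

If writers may do more work, a simpler index gives the right dependence on the size of a base object.

**Theorem 11.** *For every integer $1\le k\le N$, there is an opaque, $(O(N^{3/2}),O(k\log N))$-bounded TM in $\mathcal L$ with wait-free t-reads, in which a read-only transaction that reads $m$ t-objects takes $O(m\cdot\min\{m,\sqrt{N/k}\})$ steps in every execution. Updating transactions commit under a global lock and spend $O(\sqrt{Nk})$ steps on the index per written t-object.*

*Proof.* We use Algorithm 1, ignoring the slot field. Let $d=\lceil\sqrt{Nk}\rceil$, and divide the t-objects into $\lceil N/d\rceil$ fixed *stripes* of size at most $d$. Each t-object $Z$ has a list $L_Z$ of names, initially empty and packed $k$ to a register. A separate register holds its length and is increased after an entry is written.

- `admit(Z)` empties $L_Z$ by resetting its length.
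- `retire(X)` appends $X$ to $L_Z$ for every $Z$ in the stripe of $X$ whose stamp in $\mathit{Cur}[Z]$ exceeds that in $\mathit{Cur}[X]$.
- `validate` checks all of $P$ directly if $|P|\le\sqrt{N/k}$. Otherwise, in each stripe that meets $P$, it selects the member $Z$ of $P$ with the largest remembered stamp, called the *anchor*. It reads the length of $L_Z$ and the entries that this transaction has not yet read, and then runs `check(Z)`. It fails if the check fails or one of these entries belongs to $P$.

Thus $L_Z$ records the retirements, since the installation of $Z$'s version, of versions in its stripe with smaller stamps. Each t-object has at most one such version, so $L_Z$ has at most $d$ entries. The space bound and the writers' bound follow.

We prove (V1) and (V2) by induction on the calls of `validate`. Direct checking satisfies both. Consider an anchor $Z$. If its check fails, its version was marked. If the check succeeds, that version is not retired and $L_Z$ has not been emptied since it was installed, so the entries were read intact.

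In the latter case, let $X\ne Z$ be a member of $P$ in the same stripe. Its version was installed before that of $Z$. It had not been retired at the later of the two loads: either it was then found unmarked, or (V2) applies to the call that followed the load of $Z$. Hence it is the one version of $X$ whose retirement $L_Z$ can record. If $X$ appears in $L_Z$, this version has been marked, which gives (V1).

Conversely, if this version was retired before the call, then $X$ appears in $L_Z$. No earlier call read that entry. Had one done so with $X\in P$, it would have failed. Had one done so before $X$ was loaded, the load could not have found this version unmarked. The present call therefore reads the entry and fails, which gives (V2). Lemma 7 now applies.

Every call costs $O(\min\{m,\sqrt{N/k}\})$ steps, plus $O(1/k)$ per newly read entry. Lists are read only if $m>\sqrt{N/k}$. Each of the at most $m$ anchors contributes at most $d$ entries, for a total of $O(md/k)=O(m\sqrt{N/k})$ steps. ∎

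## 6 Related work and concluding remarks

The closest result is the $\Omega(m^2)$ bound of Kuznetsov and Ravi [10], which weakens the strict data partitioning assumed in [6] to weak DAP. It allows unbounded base objects and needs only $m$ t-objects, but its proof uses DAP and the real-time order between disjoint writers. Corollary 6 shows that, with bounded space and sufficiently many t-objects, real-time order can be dropped. DAP can be dropped as well if the TM is live-progressive and its reads are invisible. Theorems 10 and 11 show that, without DAP, restrictions on $N$ and on the size of base objects are both necessary.

Guerraoui and Kapałka [5] proved that some operation takes $\Omega(N)$ steps in a single-version opaque TM with invisible reads that aborts only on live conflicts. In their model, a step reveals information about only a constant number of t-objects. Theorem 5(2) gives $\Omega(N/\log N)$ for arbitrary encodings in polynomially many $O(\log N)$-bit objects, with any number of versions. The $O(\sqrt N)$ cost per t-read in Theorem 10 must therefore be an average over the transaction.

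Brown and Ravi [2] proved a quadratic bound for hybrid TMs, where hardware conflict detection takes the place of DAP. Imbs and Raynal [8] introduced virtual world consistency together with an invisible-read protocol based on vector clocks. Corollary 6 limits what any encoding of such dependency information can save in the classes $\mathcal L$ and $\mathcal D$.

The rectangle estimate in Lemma 3 is a form of the lower bound for lopsided set disjointness due to Miltersen, Nisan, Safra and Wigderson [11]. Inputs with one element per group appear in Pătraşcu's work [13]. The new ingredients are the reduction from validation and the schedule that keeps a constant fraction of the reads of one transaction hard.

Validating against the writes of committed transactions goes back to Kung and Robinson [9]. RingSTM [15] keeps these writes in a ring of Bloom filters and accepts false conflicts. A global commit counter [14] avoids validation when nothing has committed. Algorithm 1 follows NOrec [3] in buffering writes and committing under one lock. Square-root blocking is a standard technique, and charging an item only for its first occurrence in an interval is familiar from document listing [12]. We know of no earlier subquadratic worst-case bound for a live-progressive opaque TM with invisible reads and polynomially many word-sized base objects.

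Two questions remain open. The first is to close the $O(\log N)$ gap for the class $\mathcal L$ outside the range $km^2\le N^{1-\varepsilon}$. The second arises because our algorithms are not DAP. For a scan of all $N$ t-objects in the class $\mathcal D$, with polynomially many word-sized base objects, the cost lies between $\Omega(N^{3/2}/\log N)$ and the $O(N^2)$ of plain revalidation. Determining it would show whether giving up real-time order helps a DAP reader of the whole memory.
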